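# A Nonlinear Stam Inequality Determines the Margins of Fisher Parent Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Fisher selection (Kang et al., 2026) recovers additive noise models because omitting a parent strictly lowers a node's Fisher information. Its consistency theory assumes that this loss is bounded below. We determine how large the loss must be. For an arbitrary signal law, the smallest loss over all noise laws of unit information lies between $c\tau$ and $C\tau\log(e/\tau)$, where the *mobility* $\tau$ measures how far the signal stays from being discrete at every small scale. Both ends are attained, and the signal may be singular. This yields a Stam inequality for nonlinear mechanisms that is sharp up to universal constants. Suppose that each edge has slope at least $\beta$ and that this slope varies by a factor of at most $\kappa$. Over all DAGs and all noise laws of unit information, the worst-case ordering margin is $\Theta(\min\{\beta^2,\kappa^{-2/3}\})$. The largest ratio of noise informations that local Fisher selection always tolerates is $1+\Theta(\min\{\beta^2,\kappa^{4/3}/(\kappa-1)^2\})$. Nonlinearity therefore imposes a limit that neither stronger edges nor another conditioning size can remove.

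## 1 Introduction

Fisher Information Completion Search (FiCS), introduced by Kang et al. (2026), orders the variables of an additive noise model (ANM) and selects their parents from low-dimensional marginals. It rests on *Fisher parent completion*: conditioning on nondescendants restores the full noise Fisher information exactly when no parent is missing. This result is qualitative. The statistical guarantees for FiCS assume uniform margins, which the authors verify for three explicit families. How large a margin does Fisher parent completion guarantee when the noise law is arbitrary?

For linear mechanisms, Stam's inequality gives the answer. Adding an independent signal $M$ to the noise raises its reciprocal Fisher information by at least $1/I(M)$. A nonlinear signal $M=f(\eta)$, however, can have arbitrarily large Fisher information even when $f$ is smooth and its slope is nearly constant. The noise score may in turn oscillate on any scale, or on many scales at once. A uniform bound has to control all interactions between the two.

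We show that one geometric property of the signal governs these interactions. Some noise law can keep nearly all of its Fisher information precisely when the signal is nearly discrete at some small scale. The results are as follows.

- **Quantitative parent completion.** For every signal law, we determine the worst-case information loss up to a logarithm, and we show that the logarithm really occurs. The loss is uniformly positive if and only if the signal has positive lower MMSE dimension.

- **A nonlinear Stam inequality.** For bi-Lipschitz mechanisms, we find the optimal inequality up to universal constants in every parameter regime. For large distortion $\kappa$, the classical projection argument gives order $\kappa^{-1}$, whereas the true order is $\kappa^{-2/3}$.

- **Sharp margins for FiCS.** We prove uniform Fisher separation for a nonparametric class with arbitrary noise shapes and depth. Matching examples on at most three nodes show how far the equal-information guarantee of Kang et al. can be extended.

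## 2 Related Work

**Ordering by conditional uncertainty.** Chen et al. (2019) and Park (2020) select sources by conditional variance, and CaPS selects leaves by joint Fisher information (Xu et al., 2024). The closest work is Kang et al. (2026), who prove that the local Fisher margins are positive under equal noise information. Their uniform bounds cover a linear Student–Gaussian chain and two families of depth one.

**Fisher information under convolution.** The inequality of Stam (1959) and Blachman (1965) is uniform in the noise. Together with convexity, it covers signals that have a smooth mixture component, but it gives nothing for singular signals. Refinements for the central limit theorem use Poincaré constants or spectral gaps of the summands (Ball et al., 2003; Johnson and Barron, 2004; Johnson, 2020). Strong data-processing inequalities for additive channels are known for divergences (Polyanskiy and Wu, 2016) and, in the Gaussian case, for relative Fisher information (Wibisono, 2025). We know of no earlier characterization of the signals that contract Fisher information uniformly over noise laws.

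**Nearly discrete signals.** Under Gaussian noise, the information loss is a normalized minimum mean-square error (MMSE). Wu and Verdú (2011) study its small-noise limit, the MMSE dimension, and Barletta and Dytso (2026) bound the Fisher information of discrete Gaussian mixtures. Score-based methods are known to be insensitive to separated mixture components (Wenliang and Kanagawa, 2020; Koehler et al., 2023). Our upper bounds use this effect, and our lower bound shows that it is the only obstruction. Measuring a law by its variance at each scale is familiar from work on self-similar measures (Hochman, 2014; Kittle and Kogler, 2024). Our proof also decomposes a density into uniform laws, as Bobkov et al. (2014) do for a different purpose.

## 3 Quantitative Fisher Parent Completion

We first reduce the parent-omission margin to a scalar problem. We then solve that problem for arbitrary signals and for bi-Lipschitz mechanisms. Throughout, $c$ and $C$ are positive universal constants, and $\asymp$ denotes equality up to such constants. All proofs are in Appendix A.

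### 3.1 Fisher Deficits in Additive Noise Models

Call a real random variable $\varepsilon$ *admissible* if it has a positive $C^1$ density $u$ whose score $s=u'/u$ satisfies $I(\varepsilon):=\mathbb E s(\varepsilon)^2<\infty$. For an independent signal $M$ with any law $\mu$, the score of $\varepsilon+M$ is $\mathbb E[s(\varepsilon)\mid\varepsilon+M]$. Hence the *Fisher deficit* satisfies

$$
\Gamma(\varepsilon,\mu):=I(\varepsilon)-I(\varepsilon+M)=\min_g\mathbb E\{s(\varepsilon)-g(\varepsilon+M)\}^2. \tag{1}
$$

In particular, it is concave in $\mu$ and invariant under translations of $\mu$.

Consider an ANM $X_i=f_i(X_{\mathrm{Pa}(i)})+\varepsilon_i$ with independent admissible noises. Let $I_i(T)$ be the expected Fisher information of $X_i$ given $X_T$. For a set $T$ of nondescendants of $i$, the parent-omission margin is

$$
\Gamma_i(T):=I(\varepsilon_i)-I_i(T)=\mathbb E\,\Gamma(\varepsilon_i,\mu_{X_T}),
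$$

where $\mu_{X_T}$ is the conditional law of $f_i(X_{\mathrm{Pa}(i)})$ given $X_T$. The best noise-independent form of parent completion is therefore described by

$$
D(\mu):=\inf\{\Gamma(\varepsilon,\mu):\ \varepsilon\text{ admissible},\ I(\varepsilon)=1\}.
$$

### 3.2 The Deficit of an Arbitrary Signal

**Definition 1 (Mobility).** For a probability law $\mu$ on $\mathbb R$ and $h,r>0$, set

$$
m(\mu,h):=\frac1{h^2}\sup\mathbb E\big[(M-M')^2\,\mathbf 1\{|M-M'|\le h\}\big],
\qquad
m_*(\mu,r):=\inf_{0<h\le r}m(\mu,h).
$$

The supremum is over all couplings in which both $M$ and $M'$ have law $\mu$.

Mobility lies in $[0,1]$. It measures how far mass can move, in steps of length at most $h$, without changing the law. It is small when most of the mass sits in clusters that are much narrower than $h$ and more than $h$ apart.

For comparison with Gaussian noise, let $Z\sim N(0,1)$ be independent of $M$ and define

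$$
D_{\mathrm G}(\mu):=\inf_{0<\sigma\le1}\frac{\Gamma(\sigma Z,\mu)}{I(\sigma Z)}
=\inf_{0<\sigma\le1}\frac{\mathbb E\operatorname{Var}(M\mid M+\sigma Z)}{\sigma^2}.
$$

**Theorem 1 (Quantitative Fisher parent completion).** Let $\mu$ be any probability law on $\mathbb R$.

(a) Every admissible $\varepsilon$ satisfies

$$
\Gamma(\varepsilon,\mu)\ \ge\ \frac{I(\varepsilon)}{3000}\; m_*\big(\mu,I(\varepsilon)^{-1/2}\big).
$$

(b) With $\tau=m_*(\mu,1)$ and the convention $0\log(e/0)=0$,

$$
\frac{\tau}{3000}\ \le\ D(\mu)\ \le\ D_{\mathrm G}(\mu)\ \le\ 11\,\tau\log(e/\tau).
$$

Thus Gaussian noise, tested at all small scales, detects the worst case up to a logarithm. The MMSE is nondecreasing in $\sigma$, so (b) gives the exact criterion

$$
D(\mu)>0\quad\Longleftrightarrow\quad\liminf_{\sigma\downarrow0}\ \sigma^{-2}\,\mathbb E\operatorname{Var}(M\mid M+\sigma Z)>0.
$$

The quantity on the right is the lower MMSE dimension. No density is needed. For example, resampling the Cantor law within its construction intervals gives $\tau\ge1/36$. A Cantor signal therefore removes a fixed fraction of the information of every admissible noise with $I(\varepsilon)\ge1$.

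Neither side of (b) can be improved as a function of $\tau$.

**Theorem 2 (Both bounds are attained).** There are compactly supported laws $\nu_n$ and $\mu_n$ such that, as $n\to\infty$,

$$
m_*(\nu_n,1)\asymp m_*(\mu_n,1)\asymp n^{-2},\qquad D(\nu_n)\asymp n^{-2},\qquad D(\mu_n)\asymp n^{-2}\log n .
$$

When the signal has a density, its entropy controls all scales at once.

**Corollary 1 (An entropy-power form).** Suppose that $M$ has finite variance and finite differential entropy $H(M)$, and let $N(M)=e^{2H(M)}/(2\pi e)$. Every independent admissible $\varepsilon$ satisfies

$$
1-\frac{I(\varepsilon+M)}{I(\varepsilon)}\ \ge\ c\,\frac{N(M)}{\operatorname{Var}(M)+1/I(\varepsilon)}.
$$

Stam's inequality has the same form, with $c=1$ and with $1/I(M)$ in place of both $N(M)$ and $\operatorname{Var}(M)$. Corollary 1 remains informative when $I(M)=\infty$.

### 3.3 A Nonlinear Stam Inequality

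For $\beta>0$ and $\kappa\ge1$, let $\mathcal F(\beta,\kappa)$ be the set of $C^1$ functions $f:\mathbb R\to\mathbb R$ with $\beta\le|f'|\le\kappa\beta$. Put

$$
\psi(\kappa):=\frac{\kappa^{4/3}}{(\kappa-1)^2},\qquad\psi(1):=\infty .
$$

**Theorem 3 (Nonlinear Stam inequality).** There is a universal $c_0>0$ with the following properties.

(a) For all independent admissible $\varepsilon,\eta$ and all $f\in\mathcal F(\beta,\kappa)$,

$$
\frac1{I(\varepsilon+f(\eta))}\ \ge\ \frac1{I(\varepsilon)}+c_0\min\left\{\frac{\beta^2}{I(\eta)},\ \frac{\psi(\kappa)}{I(\varepsilon)}\right\}.
$$

(b) For every $\beta,\kappa$ and any prescribed values of $I(\varepsilon)$ and $I(\eta)$, the reverse inequality holds with $25$ in place of $c_0$ for some admissible $\varepsilon$, Gaussian $\eta$, and smooth $f\in\mathcal F(\beta,\kappa)$.

At $\kappa=1$ this is Stam's inequality up to the constant. For large $\kappa$, we have $\psi(\kappa)\asymp\kappa^{-2/3}$, and this rate is attained by a smooth staircase. A staircase can compress the signal into a fraction $w$ of each period, but it must leave mass of order $1/(\kappa w)$ outside. Its mobility is then of order $w^2+1/(\kappa w)$, which is smallest at $w\asymp\kappa^{-1/3}$.

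## 4 Sharp Margins for FiCS

We now apply Theorem 3 to arbitrary DAGs and compare the result with other ordering rules.

### 4.1 Uniform Fisher Separation and Its Limits

Let $d$ be the maximum indegree and let $S$ be an ancestral set. A node outside $S$ is a *source* if all its parents lie in $S$, and a *nonsource* otherwise. With conditioning size $q$, population FiCS next selects a maximizer of

$$
I_i^{(q)}(S):=\max\{I_i(T):T\subseteq S,\ |T|\le q\}.
$$

When a nonsource remains, the ordering margin is

$$
g_q(S):=\max_{i\text{ source}}I_i^{(q)}(S)-\max_{i\text{ nonsource}}I_i^{(q)}(S).
$$

Under their regularity conditions, Kang et al. (2026, Theorem 2) prove that population FiCS recovers the DAG if $q\ge d$ and all these margins are positive. They call a family *uniformly Fisher-separated* if the ordering margins, and the margins $\Gamma_i(T)$ of parent-omitting nondescendant sets with $|T|\le q$, have common positive lower bounds.

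**Definition 2 (Bounded-distortion ANMs).** The class $\mathcal A(\beta,\kappa,\rho)$ consists of the ANMs, on any DAG, that satisfy two conditions.

1. The noises are admissible, and $1/\rho\le I(\varepsilon_i)\le1$.
2. Each $f_i$ is $C^1$, and each edge $j\to i$ has a number $\beta_{ji}\ge\beta$ such that $\beta_{ji}\le|\partial_jf_i|\le\kappa\beta_{ji}$ everywhere.

The noise shapes may differ between nodes and need not have moments. The mechanisms need not be additive in the parents. Write $\Phi:=\min\{\beta^2,\psi(\kappa)\}$.

**Theorem 4 (Sharp population margins).** Fix $\beta>0$ and $\kappa,\rho\ge1$.

(a) **Ordering.** For every model in $\mathcal A(\beta,\kappa,\rho)$, every $q\ge d$, and every ancestral $S$ with a remaining nonsource,

$$
g_q(S)\ \ge\ \frac1\rho-\frac1{1+c_0\Phi}.
$$

(b) **Sharpness.** Some three-node model in $\mathcal A(\beta,\kappa,\rho)$ satisfies, for every $q$,

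$$
g_q(\varnothing)\ \le\ \frac1\rho-\frac1{1+25\Phi}.
$$

If $\psi(\kappa)\le\beta^2$, two nodes suffice.

(c) **Parent omission.** For a model in $\mathcal A(\beta,\kappa,\rho)$, let $B=\max_j\{1+\sum_{k:j\to k}\mathbb E(\partial_jf_k)^2\}$. Every nondescendant set $T$ that omits a parent of $i$ satisfies

$$
\Gamma_i(T)\ \ge\ \frac c\rho\min\left\{\frac{\beta^2}{\rho B},\ \kappa^{-2/3}\right\}.
$$

At $\rho=1$, the worst-case ordering margin is therefore

$$
\inf_{\text{models},\ q\ge d,\ S}g_q(S)\ \asymp\ \min\{1,\Phi\}\ \asymp\ \min\{\beta^2,\kappa^{-2/3}\}.
$$

The lower bound involves neither the number of nodes, the indegree, nor the depth. If $\rho<1+c_0\Phi$, every subfamily with bounded $B$ is uniformly Fisher-separated at every $q\ge d$. If $\rho>1+25\Phi$, FiCS starts with a nonsource on some model, whatever the value of $q$.

The critical ratio of noise informations is thus $1+\Theta(\Phi)$. For linear models it grows without bound as the edges become stronger. For every $\kappa>1$ it remains bounded.

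### 4.2 Comparison with Variance and Leaf-First Ordering

The example attaining $\psi(\kappa)$ uses a noise with an oscillating score. Gaussian noise comes within a logarithm of the same rate.

**Proposition 1 (Gaussian noise).** For all $\beta>0$, $\kappa>1$, and $\rho\ge1$, there is a smooth $f\in\mathcal F(\beta,\kappa)$ such that the model $X_1\sim N(0,\rho)$, $X_2=f(X_1)+Z$ has

$$
g_q(\varnothing)\ \le\ \frac1\rho-1+C\kappa^{-2/3}\log(e\kappa).
$$

If $\rho<1+\beta^2$, conditional-variance ordering and the CaPS leaf rule both orient this model correctly.

For any $1<\rho<1+\beta^2$ and large $\kappa$, FiCS therefore reverses an edge that both competitors recover. This complements Proposition 2 of Kang et al. (2026), in which FiCS succeeds on a linear non-Gaussian chain and the same two competitors fail.

## 5 Discussion

Fisher parent completion has a quantitative form that holds for every admissible noise law. Its strength is set by the fine-scale structure of the omitted signal, so a signal of large variance can still be almost invisible. For mechanisms of bounded distortion, this determines both the ordering margin of FiCS and its tolerance to unequal noise, up to universal constants.

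These are population results, and the constants have not been optimized. They supply the separation hypothesis in the consistency theorem of Kang et al., but not its separate kernel approximation hypothesis. The examples limit local Fisher selection and do not rule out recovery by other methods. We leave open whether Corollary 1 holds with $c=1$, in which case Gaussian pairs would give equality.

## Appendix A. Proofs of the Main Results

We use the following standard facts (Bobkov et al., 2014, Propositions 2.2, 3.1, and 3.3). A density $u$ with finite Fisher information $I$ vanishes at infinity and satisfies $\int|u'|\le\sqrt I$. Fisher information is weakly lower semicontinuous and is convex under arbitrary mixtures.

Mixing couplings shows that $m(\cdot,h)$ is concave under countable mixtures. Suppose that $\mu=\sum_kw_k\mu_k$, with each $\mu_k$ supported on an interval of length at most $h$. Independent resampling within each component gives

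$$
m(\mu,h)\ge\frac2{h^2}\sum_kw_k\operatorname{Var}(\mu_k). \tag{2}
$$

In particular, splitting $[0,a]$ into equal cells of length between $\min\{a,h\}/2$ and $h$ gives

$$
m(\mathrm{Unif}[0,a],h)\ge\tfrac1{24}\min\{1,a^2/h^2\}. \tag{3}
$$

### A.1 Proof of Theorem 1

We first bound the prediction error in (1) on a single interval, using a different coupling for each frequency. We then cut the noise density into horizontal slices, on each of which the score has mean zero.

**Lemma 1 (Prediction on an interval).** Let $A$ be an interval of length $\ell$, let $s\in L^2(A)$ have average $\bar s$, and let $M\sim\mu$. For every Borel function $g$,

$$
\mathbb E\int_A\{s(x)-g(x+M)\}^2dx\ \ge\ \frac{m_*(\mu,\ell/25)}{2500}\int_A(s-\bar s)^2 .
$$

*Proof.* Mobility is unchanged when $M$ and $h$ are rescaled together, so we may take $A=[0,\pi]$. Subtracting $\bar s$ from both $s$ and $g$, we may also take $\bar s=0$. Put $e_y(x)=s(x)-g(x+y)$ and $\mathcal E=\mathbb E\|e_M\|^2$, with norms in $L^2[0,\pi]$. We may assume $\mathcal E<\infty$.

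*Square summability.* For $k\ge1$, let $h_k=1/(8k)\le\pi/25$. For real $v\in L^2[0,\pi]$, define

$$
b_k(v)=\int_0^{h_k}|v|+\int_{\pi-h_k}^{\pi}|v|,\qquad
a_k(v)=\Big|\int_0^\pi v(x)e^{ikx}dx\Big|+\frac{b_k(v)}{16}.
$$

The function $F(r)=\int_0^{\min\{r,1/8\}}|v|$ is nondecreasing. By Hardy's inequality,

$$
\sum_kF(h_k)^2\le\int_0^\infty F\Big(\frac1{8x}\Big)^2dx=\frac18\int_0^\infty\frac{F(r)^2}{r^2}dr\le\frac12\int_0^{1/8}v^2 .
$$

The same bound holds at the other endpoint. Bessel's inequality for the sine and cosine systems gives $\sum_k|\int_0^\pi ve^{ikx}dx|^2\le\pi\|v\|^2$. Hence

$$
\sum_kb_k(v)^2\le\|v\|^2,\qquad\sum_ka_k(v)^2\le(\sqrt\pi+\tfrac1{16})^2\|v\|^2\le4\|v\|^2. \tag{4}
$$

*One frequency.* Fix $k$ and $0<t\le h_k$, and set

$$
L^+v=\int_t^\pi v(x)\sin\{k(x-t/2)\}\,dx,\qquad L^-v=\int_0^{\pi-t}v(x)\sin\{k(x+t/2)\}\,dx .
$$

Whenever $e_y,e_{y+t}\in L^2$, a change of variables gives $L^+g(\cdot+y)=L^-g(\cdot+y+t)$. Therefore

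$$
L^+s-L^-s=L^+e_y-L^-e_{y+t}. \tag{5}
$$

Extend both integrals to $[0,\pi]$. On the added intervals, the sine factors have modulus at most $\sin(kt/2)\le1/16$. This gives $|L^\pm v|\le a_k(v)$. The two sine factors differ by $-2\sin(kt/2)\cos kx$, so it also gives

$$
|L^+s-L^-s|\ge\sin(kt/2)\,d_k,\qquad d_k:=\Big(2\Big|\int_0^\pi s(x)\cos kx\,dx\Big|-b_k(s)\Big)_+ .
$$

Since $\sin^2(kt/2)\ge k^2t^2/5=t^2/(320h_k^2)$, Equation (5) implies

$$
\frac{t^2}{320h_k^2}\,d_k^2\le2a_k(e_y)^2+2a_k(e_{y+t})^2 .
$$

Given a coupling $(M,M')$, apply this with $y=\min\{M,M'\}$ and $t=|M-M'|$ on the event $0<t\le h_k$. Taking expectations and then the supremum over couplings yields

$$
m(\mu,h_k)\,d_k^2\le1280\,\mathbb E\,a_k(e_M)^2. \tag{6}
$$

*Summation.* The cosine system is complete and $\bar s=0$. Parseval's identity and (4) give $\|d\|_{\ell^2}\ge(\sqrt{2\pi}-1)\|s\|\ge\frac32\|s\|$. Summing (6) and using (4) again,

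$$
\tfrac94\,m_*(\mu,\pi/25)\,\|s\|^2\le5120\,\mathcal E .
$$

Since $4\cdot5120/9<2500$, the lemma follows. ∎

The next lemma is stated in a localized form, which is needed for Theorem 2. For $F\subseteq\mathbb R$, let $F^{r}$ be the set of points at distance at most $r$ from $F$.

**Lemma 2 (Slicing the noise density).** Let $\varepsilon$ be admissible, with density $u$ and score $s$. For every $R>0$ and every closed $F\subseteq\mathbb R$,

$$
\Gamma(\varepsilon,\mu)\ge\frac{m_*(\mu,R/25)}{2500}\left\{\int_Fs^2u-\frac{100}{R^2}\int_{F^{2R}}u\right\}.
$$

*Proof.* Fix $t>0$ and put $w=\log(u/t)$, so that $w'=s$. Each component $J$ of $\{u>t\}$ is a bounded interval. The function $w$ is positive on $J$ and vanishes at its endpoints. For $A=[x,x']\subseteq\bar J$,

$$
\int_A(s-\bar s_A)^2=\int_As^2-\frac{\{w(x')-w(x)\}^2}{|A|}. \tag{7}
$$

We divide each $J$ into pieces of length at most $R$. If $|J|\le R$, keep it whole. The correction term in (7) is then zero.

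If $|J|>R$, let $k$ be the smallest odd integer with $\ell:=|J|/k\le R/3$. Then $k\ge5$, and minimality gives $\ell>(k-2)R/(3k)\ge R/5$. Divide $J$ into $k$ closed cells of length $\ell$, and cut $J$ at a minimizer of $w$ in each even-numbered cell. The resulting pieces have lengths in $[\ell,3\ell]$. Each cut point $x$ satisfies $w(x)^2\le\ell^{-1}\int_{\text{cell}}w^2$.

Now retain only the pieces that meet $F$. The cells of their cut points lie in $F^{2R}$. Each cut point belongs to two pieces, and $\{w(x')-w(x)\}^2\le w(x')^2+w(x)^2$ because $w\ge0$. The correction terms from $J$ therefore total at most

$$
2\ell^{-2}\int_{J\cap F^{2R}}w^2\le50R^{-2}\int_{J\cap F^{2R}}w^2 .
$$

Let $g$ attain the minimum in (1). Applying Lemma 1 to every retained piece gives

$$
\int_{\{u>t\}}\mathbb E\{s(x)-g(x+M)\}^2dx\ge\frac{m_*(\mu,R/25)}{2500}\left\{\int_{F\cap\{u>t\}}s^2-\frac{50}{R^2}\int_{F^{2R}\cap\{u>t\}}\log^2\frac ut\right\}.
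$$

Integrate over $t>0$ and use $\int_0^u\log^2(u/t)\,dt=2u$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $F=\mathbb R$ and $R=25I(\varepsilon)^{-1/2}$. The braces equal $0.84\,I(\varepsilon)$, and $0.84/2500>1/3000$. This proves (a) and the first inequality in (b).

*Reduction to Gaussian noise.* Let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. We show that $D(\mu)\le1-\sigma^2I(\sigma Z+M)$ for $\sigma\le1$. The case $\sigma=1$ is immediate, so let $\sigma<1<K$.

The function $w\mapsto I(w\varphi_\sigma+(1-w)\varphi_K)$ is finite, convex, and lower semicontinuous on $[0,1]$, and hence continuous. It equals one at some $w_K$, and convexity gives $w_K\ge\sigma^2(1-K^{-2})$. Let $\varepsilon_K$ be the corresponding noise.

Along a subsequence $K\to\infty$, we have $w_K\to w\ge\sigma^2$. Both $\varphi_K$ and $\varphi_K'$ tend to zero uniformly. Thus the density of $\varepsilon_K+M$ and its derivative converge pointwise to $w(\varphi_\sigma*\mu)$ and its derivative. Fatou's lemma gives $\liminf I(\varepsilon_K+M)\ge\sigma^2I(\sigma Z+M)$. Hence $D(\mu)\le D_{\mathrm G}(\mu)$.

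*The Gaussian upper bound.* Since $D_{\mathrm G}\le1$, we may assume $\tau<1$. Fix $\tau'\in(\tau,1)$ and choose $h\le1$ with $m(\mu,h)\le\tau'$. Put $a=4\sqrt{\log(e/\tau')}$, $\sigma=h/a$, and $Y=M+\sigma Z$.

Let $M'$ be a conditionally independent copy of $M$ given $Y$. Then $M'\sim\mu$, and $Z'=(Y-M')/\sigma$ is standard Gaussian. Splitting according to whether $|M-M'|\le h$ gives

$$
\frac{\mathbb E\operatorname{Var}(M\mid Y)}{\sigma^2}=\frac{\mathbb E(M-M')^2}{2\sigma^2}
\le\frac{a^2\tau'}2+\frac12\mathbb E\big[(Z-Z')^2\mathbf 1\{|Z-Z'|>a\}\big].
$$

We have $\mathbb E(Z-Z')^4\le48$ and $\mathbb P(|Z-Z'|>a)\le4e^{-a^2/8}$. By Cauchy–Schwarz, the last term is at most $7e^{-a^2/16}\le3\tau'$. Thus $D_{\mathrm G}(\mu)\le11\tau'\log(e/\tau')$. Let $\tau'\downarrow\tau$. ∎

### A.2 Proof of Theorem 2

Put $\tau=n^{-2}$ and $\Lambda=\log(1/\tau)$, with $n$ large. Let $\nu_n=\mathrm{Unif}[0,1/n]$. By (3) and the definition of mobility, $\tau/24\le m_*(\nu_n,1)\le\tau$. Theorem 1 and $D_{\mathrm G}(\nu_n)\le\operatorname{Var}(\nu_n)$ give $D(\nu_n)\asymp\tau$.

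*Construction of $\mu_n$.* Translate the following laws so that their supports are more than one apart, and mix them with the stated weights:

- $\nu_n$, with weight $1/3$;
- $\frac12\delta_0+\frac12\mathrm{Unif}[2+\frac{k-1}n,2+\frac kn]$ for $k=1,\dots,2n$, each with weight $1/(6n)$;
- $(1-\tau)\delta_0+\tau\,\mathrm{Unif}[-5,5]$, with weight $1/3$.

Consider a coupled pair at distance at most one. Either its distance is at most $1/n$, or one of its points lies in the diffuse part of the last component. The latter event has probability at most $2\tau/3$. Together with (3) and concavity, this gives

$$
m(\mu_n,1)\le2\tau,\qquad m(\mu_n,h)\ge\tfrac1{72}\min\{1,\tau/h^2\}. \tag{8}
$$

Hence $m_*(\mu_n,1)\asymp\tau$, and Theorem 1 gives $D(\mu_n)\le C\tau\Lambda$. For the converse, fix an admissible $\varepsilon$ with $I(\varepsilon)=1$ and write $\Gamma=\Gamma(\varepsilon,\mu_n)$.

*Two-point bounds.* Minimizing pointwise over $g$ in (1) gives, for weights $a+b=1$,

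$$
\Gamma(\varepsilon,a\delta_0+b\delta_t)\ge\frac12\int\min\{au(x),bu(x-t)\}\{s(x)-s(x-t)\}^2dx .
$$

The second and third types of component are mixtures of such two-point laws. Concavity therefore yields

$$
\Gamma\ge c\iint_{2\le x-y\le4}\min\{u(x),u(y)\}\{s(x)-s(y)\}^2\,dx\,dy, \tag{9}
$$

$$
\Gamma\ge c\iint_{|x-y|\le5}\min\{u(x),\tau u(y)\}\{s(x)-s(y)\}^2\,dx\,dy. \tag{10}
$$

*The steep region.* Let $F$ be the closed set of points $y$ such that the oscillation of $\log u$ on $[y-4,y+4]$ is at least $\Lambda/2$.

Fix $y\in F^1$. There is an interval $A_y$ of length at most five, with one endpoint $y$, on which $|\log u-\log u(y)|\le\Lambda/4$, with equality at the other endpoint. On this interval $u\ge\tau u(y)$, and Cauchy–Schwarz gives $\int_{A_y}s^2\ge\Lambda^2/80$.

Since $\{s(x)-s(y)\}^2\ge s(x)^2/2-s(y)^2$, the $x$-integral in (10) is at least $\tau u(y)\{\Lambda^2/160-5s(y)^2\}$. Integrating over $F^1$ and using $I(\varepsilon)=1$ gives

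$$
\int_{F^1}u\le C\Lambda^{-2}(1+\Gamma/\tau).
$$

Apply Lemma 2 with $R=\Lambda^{-1/2}\le1/2$. By (8), $m_*(\mu_n,R/25)\ge\tau\Lambda/72$. Therefore

$$
\int_Fs^2u\le\frac{C\Gamma}{\tau\Lambda}+100\Lambda\int_{F^1}u\le\frac{C'\Gamma}{\tau\Lambda}+\frac{C'}\Lambda. \tag{11}
$$

*The remaining region.* Put $W(a)=\min_b\int_a^{a+1}(s-b)^2u$. By (1), Theorem 1(a), and (3),

$$
\int W(a)\,da=\Gamma(\varepsilon,\mathrm{Unif}[0,1])\ge c .
$$

The windows $[a,a+1]$ contained in $F$ contribute at most $\int_Fs^2u$ to this integral. For any other window, $u$ varies by a factor of at most $\tau^{-1/2}$ on $[a,a+4]$. Choosing $b=s(x)$ and averaging over $x\in[a+3,a+4]$ gives

$$
W(a)\le\tau^{-1/2}\int_{a+3}^{a+4}\!\int_a^{a+1}\min\{u(x),u(y)\}\{s(x)-s(y)\}^2\,dy\,dx .
$$

By (9), these windows contribute at most $C\tau^{-1/2}\Gamma\le C\Gamma/(\tau\Lambda)$.

Combining the two contributions with (11) gives $c\le C\Gamma/(\tau\Lambda)+C/\Lambda$. For large $n$, it follows that $\Gamma\ge c'\tau\Lambda$, uniformly in $\varepsilon$. ∎

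### A.3 Proof of Corollary 1

Let $Q=\lfloor M/h\rfloor$, and let $U$ be an independent uniform variable on $[0,1]$. The discrete entropy $H(Q)$ equals the differential entropy of $Q+U$, and $|Q+U-M/h|\le1$. The Gaussian maximum-entropy bound gives

$$
e^{2H(Q)}\le4\pi e\{\operatorname{Var}(M)/h^2+1\}.
$$

Applying the same bound conditionally on $Q$, followed by Jensen's inequality, gives

$$
\mathbb E\operatorname{Var}(M\mid Q)\ge\frac{e^{2H(M\mid Q)}}{2\pi e}=N(M)e^{-2H(Q)} .
$$

By (2), $m(\mu,h)\ge N(M)/[2\pi e\{\operatorname{Var}(M)+h^2\}]$. Theorem 1(a) completes the proof. ∎

### A.4 Proof of Theorem 3

Write $Y=\varepsilon+f(\eta)$, and let $\mu$ be the law of $f(\eta)$. After reflecting $\eta$ if necessary, we may assume $f'>0$.

*Lower bound for large distortion.* Partition $\mathbb R$ into cells of length $a=1/(2\sqrt{I(\eta)})$. Replacing the density $u_\eta$ by its minimum on each cell removes mass at most $a\int|u_\eta'|\le1/2$. Thus the law of $\eta$ is a mixture in which the uniform laws on these cells have total weight at least $1/2$.

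Let $U$ be uniform on one cell, and fix $h>0$. If the range of $f(U)$ has length at most $h$, we use

$$
\operatorname{Var}f(U)\ge\beta^2\operatorname{Var}U=\frac{\beta^2}{48I(\eta)} .
$$

Otherwise, split the range into intervals of equal length $\ell\in[h/2,h]$. On each interval, the conditional density of $f(U)$ takes values in $[b/\kappa,b]$ for some $b$. The upper and lower density bounds imply, respectively, that its variance $v$ satisfies

$$
v\ge\frac1{12b^2},\qquad v\ge\frac{b\ell^3}{12\kappa}.
$$

Multiplying the first inequality by the square of the second gives $v\ge\ell^2\kappa^{-2/3}/12\ge h^2\kappa^{-2/3}/48$. By (2) and concavity,

$$
m(\mu,h)\ge\frac1{48}\min\left\{\frac{\beta^2}{I(\eta)h^2},\ \kappa^{-2/3}\right\}.
$$

Theorem 1(a) now gives, for every $\kappa\ge1$,

$$
\Gamma(\varepsilon,\mu)\ge c\,I(\varepsilon)\min\left\{\frac{\beta^2I(\varepsilon)}{I(\eta)},\ \kappa^{-2/3}\right\}. \tag{12}
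$$

We have $1/I(Y)-1/I(\varepsilon)\ge\Gamma(\varepsilon,\mu)/I(\varepsilon)^2$, and $\psi(\kappa)\le4\kappa^{-2/3}$ when $\kappa\ge2$. This proves (a) for $\kappa\ge2$.

*Lower bound for small distortion.* This step is Blachman's projection argument with a variable coefficient. For $\lambda\in\mathbb R$, put

$$
W=\lambda s_\eta(\eta)+\{1-\lambda f'(\eta)\}s_\varepsilon(\varepsilon).
$$

Integration by parts in each variable gives $\mathbb E\phi(Y)W=-\mathbb E\phi'(Y)$ for all $\phi\in C_c^1$. Hence $\mathbb E[W\mid Y]$ is the score of $Y$, and

$$
I(Y)\le\mathbb EW^2=\lambda^2I(\eta)+I(\varepsilon)\,\mathbb E\{1-\lambda f'(\eta)\}^2 .
$$

Optimize over $\lambda$ and use $\operatorname{Var}f'(\eta)\le(\kappa-1)^2\beta^2/4$ to obtain

$$
\frac1{I(Y)}-\frac1{I(\varepsilon)}\ge\frac{\{\mathbb Ef'(\eta)\}^2}{I(\eta)+I(\varepsilon)\operatorname{Var}f'(\eta)}
\ge\frac12\min\left\{\frac{\beta^2}{I(\eta)},\ \frac4{(\kappa-1)^2I(\varepsilon)}\right\}.
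$$

For $\kappa\le2$, we have $\psi(\kappa)\le4/(\kappa-1)^2$. This completes (a).

*Sharpness: the mechanism.* Gaussian variables and $f(x)=\beta x$ give $1/I(Y)-1/I(\varepsilon)=\beta^2/I(\eta)$. It remains to attain the second term of the minimum when $\kappa>1$. Rescaling $\varepsilon$ and $f$ together, we may assume $I(\varepsilon)=1$. Let $\eta$ be Gaussian with the prescribed information.

Set $w=\kappa^{-1/3}$ and $\omega_0=1+(\kappa-1)\mathbf 1_{[-w,w]}$ on $[-\pi,\pi]$. Its normalized first cosine moment is

$$
z_0=\frac{(\kappa-1)\sin w}{\pi+(\kappa-1)w}.
$$

Put $\xi=\kappa^{1/3}/(\kappa-1)$. Since $w-\sin w\le w^3/6$ and $\sin w\ge5w/6$, we have $z_0^{-1}-1\le4\xi$. Both $\xi$ and $\xi^2$ are at most $\psi(\kappa)$, so $z_0^{-2}-1\le24\psi(\kappa)$. Moreover, the normalized second moment of $\omega_0$ is at most $(\pi^3+1)\kappa^{-2/3}/3$.

By mollification, there is a smooth, even, $2\pi$-periodic function $\omega$ with $1\le\omega\le\kappa$ such that

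$$
z:=\frac{\int_{-\pi}^\pi\omega(y)\cos y\,dy}{\int_{-\pi}^\pi\omega}>0,\qquad
z^{-2}-1<25\psi(\kappa),\qquad
\frac{\int_{-\pi}^\pi y^2\omega(y)\,dy}{\int_{-\pi}^\pi\omega}\le11\kappa^{-2/3}. \tag{13}
$$

For $K>0$, let $f_K$ be the inverse of $y\mapsto(\kappa\beta)^{-1}\int_0^y\omega(Kt)\,dt$. Then $f_K$ is smooth, belongs to $\mathcal F(\beta,\kappa)$, and satisfies $Kf_K(x)=f_1(Kx)$. The function $e^{if_1}$ is smooth and periodic, and a change of variables shows that its mean is $z$. The Riemann–Lebesgue lemma, applied to its Fourier series, gives

$$
\mathbb Ee^{iKf_K(\eta)}\to z\qquad(K\to\infty).
$$

*Sharpness: the noise.* For large $K$ and $a\in[1,2]$, consider the admissible density

$$
\varphi_K(x)\{1+aK^{-1}\sin Kx\}.
$$

Its score is $-x/K^2+a\cos(Kx)/\{1+aK^{-1}\sin Kx\}$. Its Fisher information is continuous in $a$ and tends to $a^2/2$ uniformly in $a$. We can therefore choose $a_K\to\sqrt2$ so that the corresponding noise $\varepsilon_K$ has information exactly one.

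The Gaussian characteristic function gives $K\mathbb Ee^{iK\varepsilon_K}\to i/\sqrt2$ and $\mathbb Ee^{2iK\varepsilon_K}\to0$. For $Y_K=\varepsilon_K+f_K(\eta)$, independence then yields

$$
K\,\mathbb E\sin KY_K\to z/\sqrt2,\qquad\mathbb E\cos^2KY_K\to1/2 .
$$

Integration by parts against $\cos Ky$, followed by Cauchy–Schwarz, gives

$$
I(Y_K)\ge\frac{(K\,\mathbb E\sin KY_K)^2}{\mathbb E\cos^2KY_K}\to z^2 .
$$

By (13), $1/I(Y_K)-1\le25\psi(\kappa)$ for large $K$. This proves (b). ∎

### A.5 Proof of Theorem 4

*Ordering.* Since $q\ge d$, each source can condition on all its parents, so its score $I_i^{(q)}(S)$ is at least $1/\rho$.

Let $i$ be a nonsource. In a fixed topological order, let $j$ be its last parent outside $S$. No node of $S$ is a descendant of $j$, because $S$ is ancestral. By the choice of $j$, no other parent of $i$ is a descendant of $j$ either.

Condition on all noises except $\varepsilon_i$ and $\varepsilon_j$. This fixes $X_S$, the parents of $j$, and the other parents of $i$. Conditionally, $X_i=\varepsilon_i+f(\varepsilon_j)$ for some $f\in\mathcal F(\beta_{ji},\kappa)$. Both noise informations are at most one, so Theorem 3(a) bounds the conditional Fisher information by $1/(1+c_0\Phi)$.

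For $T\subseteq S$, the law of $X_i$ given $X_T$ is a mixture of these conditional laws. Convexity gives $I_i(T)\le1/(1+c_0\Phi)$, which proves (a).

*Sharpness.* Take $\varepsilon,\eta,f$ from Theorem 3(b), with $I(\varepsilon)=I(\eta)=1$. Put $b=\max\{1,\beta\}$ and define

$$
X_1\sim N(0,\rho),\qquad X_2=bX_1+\eta,\qquad X_3=f(X_2-bX_1)+\varepsilon .
$$

This model lies in $\mathcal A(\beta,\kappa,\rho)$, with $\beta_{12}=b$, $\beta_{23}=\beta$, and $\beta_{13}=b\beta$. Its only root has information $1/\rho$, whereas $I(X_3)=I(\varepsilon+f(\eta))\ge1/(1+25\Phi)$.

If $\Phi=\psi(\kappa)$, apply Theorem 3(b) with $I(\eta)=1/\rho$ instead, and take $X_1=\eta$ and $X_2=f(X_1)+\varepsilon$. This proves (b).

*Parent omission.* Suppose that $T$ omits the parent $j$, and let $U$ consist of all nondescendants of $i$ other than $j$. Concavity of the deficit gives $\Gamma_i(T)\ge\Gamma_i(U)$.

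The set $U\cup\{j\}$ is ancestral. Its joint density is positive and $C^1$, and its score in coordinate $j$ is

$$
s_j(\varepsilon_j)-\sum_{k\in U:\,j\to k}(\partial_jf_k)\,s_k(\varepsilon_k).
$$

The terms are martingale differences in topological order, so the second moment of this score is at most $B$. By Markov's inequality, with probability at least $1/2$, the law of $X_j$ given $X_U$ is admissible with information at most $2B$.

Given $X_U$, we have $X_i=\varepsilon_i+f(X_j)$ with $f\in\mathcal F(\beta_{ji},\kappa)$, and $\varepsilon_i$ is independent of $(X_j,X_U)$. Applying (12) conditionally and using $I(\varepsilon_i)\ge1/\rho$ proves (c). ∎

### A.6 Proof of Proposition 1

Use the mechanism $f_K$ from Appendix A.4, with $P=8\sqrt{\log(e\kappa)}$ and $K=2\pi/P$. Let $\theta$ be independent of $X_1$ and uniform on $[0,f_K^{-1}(P)]$. Then $Kf_K(X_1+\theta)$, reduced modulo $2\pi$, has density proportional to $\omega$. By (13), some fixed value of $\theta$ gives a mechanism $f=f_K(\cdot+\theta)$ for which $M=f(X_1)$ satisfies

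$$
\mathbb E\operatorname{dist}(M,P\mathbb Z)^2\le11K^{-2}\kappa^{-2/3}.
$$

Estimate $M$ by the point $\widehat M$ of $P\mathbb Z$ nearest to $M+Z$. If both $\operatorname{dist}(M,P\mathbb Z)$ and $|Z|$ are less than $P/4$, the error equals $\operatorname{dist}(M,P\mathbb Z)$. In every case it is at most $|Z|+P/2$. Consequently,

$$
(M-\widehat M)^2\le9\operatorname{dist}(M,P\mathbb Z)^2+9Z^2\mathbf 1\{|Z|\ge P/4\}.
$$

Cauchy–Schwarz gives $\mathbb E[Z^2\mathbf 1\{|Z|\ge P/4\}]\le\sqrt6\,e^{-P^2/64}\le1/\kappa$. Hence

$$
1-I(X_2)=\mathbb E\operatorname{Var}(M\mid X_2)\le C\kappa^{-2/3}\log(e\kappa).
$$

Since $g_q(\varnothing)=1/\rho-I(X_2)$, the margin bound follows.

Finally, suppose that $\rho<1+\beta^2$. Then $\operatorname{Var}(X_2)\ge1+\beta^2\rho>\operatorname{Var}(X_1)$, so variance ordering selects $X_1$ first. The CaPS rule selects as the leaf the coordinate with the smallest joint Fisher information. That information is $1$ for $X_2$ and $1/\rho+\mathbb Ef'(X_1)^2\ge1/\rho+\beta^2>1$ for $X_1$. Both rules therefore give the correct orientation. ∎
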